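\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\A}{\mathcal A}
\newcommand{\V}{\mathcal V}

\begin{document}
\begin{frontmatter}
\title{A proximity proof of the cubic bound for lot sizing with one all-units
discount threshold and variable inventory bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We consider single-item lot sizing with continuous orders, all-units discounts,
arbitrary time-dependent prices, linear holding costs, and time-dependent
inventory bounds, without setup costs, order limits, or backlogging.
Papadopoulos proved that, for one common threshold $Q$ and $n$ periods, an
optimal plan can be found with $O(n^3)$ arithmetic operations and $O(n^2)$
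working space. We give a shorter, self-contained proof. One exchange argument
shows that some optimal plan keeps its cumulative purchases within $2Q$ of an
optimum of the linear problem in which the discount is always granted. This
leaves $O(n)$ states per period, so the theorem follows from the ordinary
shortest-path recurrence with stored predecessors. No sorting, prefix minima,
or divide-and-conquer recovery is needed. The argument also gives a better
bound when sorting and prefix minima are used: if all thresholds come from one
fixed set of $m$ positive values, then $O_m(n^{m+1})$ operations and space
suffice. In particular, the one-threshold problem is solvable with $O(n^2)$
operations.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
Under an all-units discount, a buyer who orders at least $Q$ units pays a
reduced price for every unit of the order. The purchasing cost is then neither
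convex nor concave in general. If prices change over time and storage is
limited, the buyer must decide both how far ahead to buy and how to group the
purchases into orders that earn the discount.

The main theorem of \citet[Theorem~3.3]{papcritical} solves this problem for
one common threshold with $O(n^3)$ arithmetic operations and $O(n^2)$ working
space, including recovery of a plan. The model has continuous quantities and
linear holding costs, and excludes setup costs, order limits, backlogging, and
disposal. This paper proves the same theorem by separating the buyer's two
decisions. How far ahead to buy is settled, to within $2Q$, by the linear
problem in which every order receives the discount. A band of that width
contains so few candidate states that all transitions can be examined and all
predecessors stored.

\subsection{Related literature and positioning}
The proof of \citet{papcritical} tightens the inventory bounds and derives a
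grid of $O(n^2)$ cumulative-purchase levels from the vertices of a family of
linear programs. On that grid, the direct dynamic program would need $O(n^5)$
time and $O(n^3)$ space. Sorting and prefix minima reduce the time. The space
is reduced by a second, backward recurrence and a recursion in the manner of
\citet{hirschberg}, whose analysis tracks subproblem widths to avoid a
logarithmic factor. We keep the grid, dispense with the tightening, and replace
both the time-saving and the space-saving constructions by
Lemma~\ref{lem:proximity}.

The grid is not new. It rests on the extreme-point structure found by
\citet{florian}, \citet{love}, and \citet{swoveland}. Dynamic programming over
such cumulative levels appears in \citet{kirca} and is developed for general
production bounds by \citet{mehiri}. Lemma~\ref{lem:grid} is a version of
Theorem~3.2 of \citet{papcritical}. We prove it directly, by the standard
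procedure of moving a feasible point until enough constraints are tight.

The closest antecedents of Lemma~\ref{lem:proximity} concern non-increasing
prices. In that setting \citet{papmono} shows that inventories up to $2Q$
suffice and obtains an $O(n\log n)$ algorithm, improving the quadratic one of
\citet{down}. \citet{papuncap} reduces arbitrary prices with unlimited storage
to a non-speculative problem. Theorem~2.6 of that paper bounds the inventory of
the reduced problem by $2Q$, by trimming earlier orders without losing their
discounts and merging the surplus into one discounted order. Our exchange is of
the same kind. What we add is to measure the deviation, in both directions,
from an optimum of the linear relaxation instead of from cumulative demand.
This permits arbitrary prices and finite storage together. Searching near a
relaxed optimum is itself a familiar principle of integer programming
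\citep{cook,eisenbrand}.

For general piecewise-linear costs with $m$ common breakpoints, \citet{ou} and
\citet{pappl} give $O(n^{m+2}\log n)$ and $O(n^{m+2})$ algorithms. \citet{li}
give a quadratic algorithm for a one-threshold model with resale. Those models
differ from ours, and we claim no improvement for them.

\subsection{Results and organization}
Section~\ref{sec:model} states the model and rewrites it in cumulative
coordinates. Section~\ref{sec:single} proves the cubic theorem, for prescribed
and for free terminal inventory, without relying on any cited result.
Section~\ref{sec:multi} is not needed for that proof. It shows that, for a
fixed global set of $m$ thresholds in the same model, the $O_m(n^{m+2})$ time
bound of \citet[Corollary~4.4]{papcritical} can be lowered to $O_m(n^{m+1})$
within the same space. Section~\ref{sec:conclusion} describes the limits of the
argument.

\section{Model and preliminary reductions}\label{sec:model}
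\subsection{Inventory and procurement}
Each period $t=1,\ldots,n$ has a demand $d_t\ge0$, a finite inventory bound
$B_t\ge0$, a holding rate $h_t\ge0$, and prices $p_{1,t}\ge p_{2,t}\ge0$. The
threshold $Q>0$ does not depend on $t$. The task is to choose real orders
$x_t\ge0$ that minimize
\[
 \sum_{t=1}^n\bigl(f_t(x_t)+h_tI_t\bigr),\qquad
 f_t(x)=\begin{cases}p_{1,t}x,&0\le x<Q,\\ p_{2,t}x,&x\ge Q,\end{cases}
\]
subject to $I_0=0$ and $I_t=I_{t-1}+x_t-d_t\in[0,B_t]$. The terminal inventory
$I_n$ is either free or required to equal a given $b\in[0,B_n]$.

\subsection{Cumulative-purchase coordinates}\label{sec:corridor}
Let $D_t=d_1+\cdots+d_t$, and call $Y_t=x_1+\cdots+x_t$ the \emph{level} at
time $t$. Since $I_t=Y_t-D_t$, the inventory constraints read
$L_t\le Y_t\le U_t$, where $L_t=D_t$ and $U_t=D_t+B_t$. If $I_n=b$ is required,
take $L_n=U_n=D_n+b$ instead. With $\eta_t=h_t+\cdots+h_n$, the holding cost is
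$\sum_t\eta_tx_t-\sum_th_tD_t$. Up to a constant, it is absorbed by using the
prices $\bar c_t=p_{1,t}+\eta_t$ and $c_t=p_{2,t}+\eta_t$. Finally, add a
period $N=n+1$ with zero prices and with $L_N=U_N=U_n$. Every feasible solution
extends uniquely to this period, at no cost.

After these $O(n)$ operations we have a \emph{corridor instance}. It has bounds
$L_t\le U_t$ for $0\le t\le N$, with $L_0=U_0=0$ and $L_N=U_N=:H$. A
\emph{plan} is a nondecreasing sequence $Y=(Y_0,\ldots,Y_N)$ with
$L_t\le Y_t\le U_t$. Its orders are $x_t=Y_t-Y_{t-1}$, and its cost is
\[
 C(Y)=\sum_{t=1}^N g_t(x_t),\qquad
 g_t(x)=\begin{cases}\bar c_tx,&0\le x<Q,\\ c_tx,&x\ge Q,\end{cases}
\]
where $\bar c_t\ge c_t$. A corridor instance is required to have at least one
plan; in the instance just built, $Y=L$ is one. Observe that
\begin{equation}
 g_t(x)\ge c_tx\ \text{ for all }x\ge0,\qquad
 \text{with equality if }x=0\text{ or }x\ge Q.\label{eq:tight}
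\end{equation}
We allow $Q=0$ in a corridor instance. Replacing $Q$ by $0$ gives the
\emph{linear relaxation}, which has the same plans and the cost $\sum_tc_tx_t$.

\subsection{Computational model}
As in \citet{papcritical}, each exact arithmetic operation, comparison, or
array access has unit cost, and space is the number of stored values. We do not
use the floor function. Constants hidden by $O_m(\cdot)$ may depend on $m$.

\section{A cubic algorithm for one common threshold}\label{sec:single}
\subsection{Critical levels}
The \emph{anchors} of a corridor instance form the set
$\A=\{L_t,U_t:0\le t\le N\}$, which has at most $2N$ elements. Put
\[
 \V=\{a+kQ:\ a\in\A,\ k\in\mathbb Z,\ |k|\le N\}.
\]

\begin{lemma}[Critical levels]\label{lem:grid}
Every corridor instance has an optimal plan with all levels in $\V$.
\end{lemma}
\begin{proof}
As $\V$ is finite, it suffices to move an arbitrary plan into $\V$ without
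raising its cost. Let $(q_t,\pi_t)=(Q,c_t)$ if its order in period $t$ is at
least $Q$, and let $(q_t,\pi_t)=(0,\bar c_t)$ otherwise. Every sequence with
\begin{equation}
 L_t\le Y_t\le U_t\quad(0\le t\le N),\qquad
 Y_t-Y_{t-1}\ge q_t\quad(1\le t\le N)\label{eq:frozen}
\end{equation}
is a plan of cost at most $\ell(Y)=\sum_t\pi_t(Y_t-Y_{t-1})$. The given plan
satisfies~\eqref{eq:frozen}, and its cost equals its value under $\ell$.

Pin the level $Y_0$ and perform the following step $N$ times. Shift all
unpinned levels by a common amount, in a direction in which $\ell$ does not
increase, as far as~\eqref{eq:frozen} allows. The distance is finite and may be
zero. A constraint that stops the shift involves exactly one unpinned level.
That level now equals an anchor or differs from a pinned neighbour by $0$ or
$Q$; pin it. By induction, the level pinned in step $i$ equals $a+kQ$ with
$a\in\A$ and $|k|\le i$. At the end all levels lie in $\V$, and $\ell$ has not
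increased.
\end{proof}

\subsection{Proximity to the linear relaxation}
\begin{lemma}[Proximity]\label{lem:proximity}
Consider a corridor instance with $Q>0$, and let $Z$ be an optimal plan of its
linear relaxation. Every plan can be replaced, at no greater cost, by a plan
$Y$ with $|Y_t-Z_t|\le2Q$ for all $t$.
\end{lemma}
\begin{proof}
Let $Y$ be a plan that violates the bound. We reduce $\sum_s|Y_s-Z_s|$ by at
least $Q$ without raising the cost. This can happen only finitely often, so the
lemma follows.

The substitution $Y_t\mapsto H-Y_{N-t}$ reverses the sequence of orders. When
applied to all plans and bounds, with the prices also reversed, it gives a
corridor instance, preserves both the true and the linear cost, and changes the
sign of the deviations from $Z$. We may therefore assume that $Y_t+2Q<Z_t$ for
some $t$. Take the first such $t$. Then $t\ge1$ and
\begin{equation}
 Z_{t-1}\le Y_{t-1}+2Q\le Y_t+2Q<Z_t.\label{eq:buys}
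\end{equation}
Let $j>t$ be the first index with $Y_j\ge Y_t+Q$; it exists because
$Y_N=Z_N\ge Z_t$. Put
\[
 \lambda=\begin{cases}Y_j,&Y_j\le Y_t+2Q,\\ Y_t+Q,&Y_j>Y_t+2Q.\end{cases}
\]
In both cases $Y_t+Q\le\lambda\le Y_t+2Q<Z_t$, and hence
\begin{equation}
 L_s\le Y_s<\lambda<Z_s\le U_s\qquad(t\le s<j).\label{eq:between}
\end{equation}

For $t<r\le j$, lowering $Z_t,\ldots,Z_{r-1}$ by a small $\varepsilon>0$ gives
a plan, by~\eqref{eq:buys} and~\eqref{eq:between}. The linear cost changes by
$\varepsilon(c_r-c_t)$, so the optimality of $Z$ implies $c_t\le c_r$.

Now obtain $Y'$ from $Y$ by raising $Y_t,\ldots,Y_{j-1}$ to $\lambda$. Only the
orders in periods $t,\ldots,j$ change. The order $x'_t$ is at least $Q$, the
orders strictly between $t$ and $j$ vanish, and $x'_j=Y_j-\lambda$ is zero or
exceeds $Q$. Together with~\eqref{eq:between}, this shows that $Y'$ is a plan.
It also shows that each of these orders attains equality in~\eqref{eq:tight}.
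Their sum is unchanged, and $x'_r\le x_r$ for $t<r\le j$. Therefore
\[
 C(Y')-C(Y)\le\sum_{r=t}^{j}c_r(x'_r-x_r)
 =\sum_{r=t+1}^{j}(c_t-c_r)(x_r-x'_r)\le0.
\]
By~\eqref{eq:between}, every raised level has moved towards the corresponding
level of $Z$ without passing it, and $Y_t$ has moved by at least $Q$.
\end{proof}

\subsection{Two shortest-path computations}
For any corridor instance, let $S_t$ be a list of the points of $\V$ in
$[L_t,U_t]$; repeated entries do no harm. Set $G_0(0)=0$ and
\begin{equation}
 G_t(v)=\min_{u\in S_{t-1}:\,u\le v}\bigl\{G_{t-1}(u)+g_t(v-u)\bigr\}
 \qquad(v\in S_t),\label{eq:dp}
\end{equation}
where an empty minimum is $+\infty$. Then $G_N(H)$ is the least cost of a plan
with levels in $\V$, which is the optimum by Lemma~\ref{lem:grid}. Storing a
minimizer for every state and tracing back yields an optimal plan. If every
list has at most $w$ entries, this takes $O(Nw^2)$ operations and $O(Nw)$
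space.

\begin{theorem}[Cubic bound; \citealp{papcritical}]\label{thm:cubic}
For the one-threshold problem of Section~\ref{sec:model}, with prescribed or
free terminal inventory, the optimal value and an optimal purchase plan can be
computed with $O(n^3)$ arithmetic operations and $O(n^2)$ working space.
\end{theorem}
\begin{proof}
Form the corridor instance and solve its linear relaxation by~\eqref{eq:dp}.
The threshold is zero there, so $\V=\A$ and $w\le2N$. Let $Z$ be the plan
found.

Next replace the bounds by
\begin{equation}
 L'_t=\max\{L_t,Z_t-2Q\},\qquad U'_t=\min\{U_t,Z_t+2Q\}.\label{eq:narrow}
\end{equation}
The result is a corridor instance, since the endpoints are unchanged and $Z$ is
one of its plans. By Lemma~\ref{lem:proximity}, its optimal plans are optimal
for the original bounds. Solve it by~\eqref{eq:dp}, using its own anchors and
the true threshold $Q$. The interval $[L'_t,U'_t]$ has length at most $4Q$, so
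it contains at most five points $a+kQ$ for each anchor $a$. Thus $w\le10N$.

Each list is built by testing the $O(N^2)$ pairs $(a,k)$. Building the lists
and running the two recurrences therefore takes $O(N^3)$ operations and
$O(N^2)$ space, and $N=n+1$.
\end{proof}

\subsection{A small instance}
The factor $2$ in Lemma~\ref{lem:proximity} cannot be reduced. For $Q\ge2$,
take two periods without holding costs and let
\[
 d=(0,2Q-1),\qquad B=(2Q-2,0),\qquad p_1=(2Q,2Q),\qquad p_2=(0,1).
\]
A plan is determined by $y=Y_1\in[0,2Q-2]$. Its linear cost is $2Q-1-y$, so
$Z_1=2Q-2$. The true cost at $y=0$ is $2Q-1$. For $0<y<Q$ it is at least
$2Qy+(2Q-1-y)>2Q-1$. For $y\ge Q$ the second order lies in $[1,Q-1]$ and costs
at least $2Q$. The only optimum is therefore $y=0$, and $|Y_1-Z_1|/Q=2-2/Q$
tends to $2$ as $Q$ grows.

\section{A faster algorithm for a fixed set of thresholds}\label{sec:multi}
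\subsection{General all-units pricing}
Fix $m\ge1$, and let $0<Q_1<\cdots<Q_m$ be given. Period $t$ now has thresholds
$0=q_{t,0}<\cdots<q_{t,m_t}$, all in $\{0,Q_1,\ldots,Q_m\}$, and prices
$p_{t,0}\ge\cdots\ge p_{t,m_t}\ge0$. Every unit of an order is charged the
price of the largest threshold that the order reaches. The rest of the model is
unchanged. The reduction of Section~\ref{sec:corridor} gives the costs
\begin{equation}
 g_t(x)=\min\{c_{t,k}x:\ q_{t,k}\le x\},\qquad c_{t,k}=p_{t,k}+\eta_t,
 \label{eq:tiers}
\end{equation}
with a single tier of price zero in period $N$. Put $Q=Q_m$ and
$c_t=c_{t,m_t}$, and let the linear relaxation again have cost $\sum_tc_tx_t$.

Both lemmas carry over. The only property of $g_t$ used in
Lemma~\ref{lem:proximity} is~\eqref{eq:tight}, which still holds. In the proof
of Lemma~\ref{lem:grid}, let $(q_t,\pi_t)$ be the threshold and price of the
tier used in period $t$. By~\eqref{eq:tiers}, $\ell$ again bounds the cost
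on~\eqref{eq:frozen}. A newly pinned level is an anchor or differs from a
pinned neighbour by one of $0,Q_1,\ldots,Q_m$. The lemma therefore holds with
\begin{equation}
 \V=\Bigl\{a+\sum_{i=1}^m k_iQ_i:\ a\in\A,\ k_i\in\mathbb Z,\ |k_i|\le N\Bigr\}.
 \label{eq:grid-multi}
\end{equation}

\subsection{Sorted layers and running time}
To improve the running time, we combine the narrowed corridor with the
prefix-minimum scan of \citet{papcritical}. The grid is sorted by the two-queue
device that \citet{leeuwen} used for Huffman trees.

\begin{theorem}[Fixed global threshold set]\label{thm:fast}
In the model of this section, with $m$ fixed and with prescribed or free
terminal inventory, an optimal purchase plan can be computed with
$O_m(n^{m+1})$ arithmetic operations and $O_m(n^{m+1})$ working space. For one
common threshold, both bounds are $O(n^2)$.
\end{theorem}
\begin{proof}
By~\eqref{eq:tiers}, recurrence~\eqref{eq:dp} can be written as
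\[
 G_t(v)=\min_k\Bigl\{c_{t,k}v+
 \min_{u\in S_{t-1}:\,u\le v-q_{t,k}}\bigl(G_{t-1}(u)-c_{t,k}u\bigr)\Bigr\}.
\]
Suppose that the lists are sorted. For fixed $k$, the inner minimum ranges over
a prefix of $S_{t-1}$ that grows with $v$, so one pass through the two lists
finds all its values and minimizers. The recurrence, with stored predecessors,
then needs $O_m(Nw)$ operations and space. In particular, after sorting the
anchors we obtain an optimum $Z$ of the linear relaxation with $O(N^2)$
operations.

Narrow the bounds as in~\eqref{eq:narrow}, and consider the
grid~\eqref{eq:grid-multi} of the narrowed instance. Fixing
$a,k_1,\ldots,k_{m-1}$ expresses it as a union of $J\le2N(2N+1)^{m-1}$
arithmetic progressions, each with step $Q$ and $2N+1$ terms. Each progression
has at most five terms in $[L'_t,U'_t]$, so $w\le5J$.

It remains to produce sorted lists. Sort the first terms of the progressions
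into one queue, and start with an empty second queue. Repeatedly remove and
output the smallest queue head $v$; unless $v$ ends its progression, append
$v+Q$ to the second queue. As long as both queues are sorted, $v$ is the least
waiting entry, so the next output is at least $v$. The appended values are then
nondecreasing as well, so the second queue stays sorted. Hence the whole grid
is listed in order, with repetitions, after $O(J\log J+JN)$ operations. Each
$S_t$ is a contiguous part of this list and is located by two binary searches.

Since $J=O_m(n^m)$, the sorting and both recurrences fit within the stated
bounds.
\end{proof}

\section{Discussion and conclusions}\label{sec:conclusion}
With one common threshold, the problem reduces to the case in which every level
is confined to an interval of length at most $4Q$. In that case the standard
grid has linearly many points per period, and the unmodified dynamic program
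already meets the cubic time and quadratic space bounds. With prefix minima it
runs in quadratic time. This answers the question, raised by
\citet{papcritical}, of whether the cubic bound can be lowered.

The proximity lemma depends on~\eqref{eq:tight} and on the freedom to enlarge
an order. Setup costs violate the first condition and order limits remove the
second, so we make no claim for those models. Theorem~\ref{thm:fast} requires a
fixed set of threshold values over the whole horizon. We have not revisited the
other results of \citet{papcritical}, which concern unrestricted
period-dependent thresholds, inventory lattices, and optimality certificates.
All bounds here count arithmetic operations, and we report no computational
experiments.

\begin{thebibliography}{99}
\bibitem[Cook et~al.(1986)]{cook}
Cook, W., Gerards, A.M.H., Schrijver, A., Tardos, \'E., 1986.
Sensitivity theorems in integer linear programming.
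Mathematical Programming 34, 251--264.

\bibitem[Down et~al.(2021)]{down}
Down, D.G., Karakostas, G., Kolliopoulos, S.G., Rostami, S., 2021.
Single-item lot-sizing with quantity discount and bounded inventory.
Operations Research Letters 49, 877--882.

\bibitem[Eisenbrand and Weismantel(2020)]{eisenbrand}
Eisenbrand, F., Weismantel, R., 2020.
Proximity results and faster algorithms for integer programming using the
Steinitz lemma. ACM Transactions on Algorithms 16, Article 5.

\bibitem[Florian and Klein(1971)]{florian}
Florian, M., Klein, M., 1971.
Deterministic production planning with concave costs and capacity constraints.
Management Science 18, 12--20.

\bibitem[Hirschberg(1975)]{hirschberg}
Hirschberg, D.S., 1975.
A linear space algorithm for computing maximal common subsequences.
Communications of the ACM 18, 341--343.

\bibitem[Kirca(1990)]{kirca}
Kirca, \"O., 1990.
An efficient algorithm for the capacitated single item dynamic lot size
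problem. European Journal of Operational Research 45, 15--24.

\bibitem[van Leeuwen(1976)]{leeuwen}
van Leeuwen, J., 1976.
On the construction of Huffman trees. Proceedings of the Third International
Colloquium on Automata, Languages and Programming, 382--410.

\bibitem[Li et~al.(2012)]{li}
Li, C.-L., Ou, J., Hsu, V.N., 2012.
Dynamic lot sizing with all-units discount and resales.
Naval Research Logistics 59, 230--243.

\bibitem[Love(1973)]{love}
Love, S.F., 1973.
Bounded production and inventory models with piecewise concave costs.
Management Science 20, 313--318.

\bibitem[Mehiri et~al.(2026)]{mehiri}
Mehiri, E.-M., Absi, N., Suzanne, E., 2026.
Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559.

\bibitem[Ou(2017)]{ou}
Ou, J., 2017.
Improved exact algorithms to economic lot-sizing with piecewise linear
production costs. European Journal of Operational Research 256, 777--784.

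\bibitem[Papadopoulos(2026a)]{papcritical}
Papadopoulos, K., 2026a.
Critical-state algorithms for lot sizing with all-units discounts and variable
inventory bounds. arXiv:2610.23253.

\bibitem[Papadopoulos(2026b)]{pappl}
Papadopoulos, K., 2026b.
A novel exact algorithm for economic lot-sizing with piecewise linear
production costs. Journal of Global Optimization 96, 171--205.

\bibitem[Papadopoulos(2026c)]{papmono}
Papadopoulos, K., 2026c.
An $O(n\log n)$ algorithm for single-item lot sizing with a one-breakpoint
all-units discount and non-increasing prices. arXiv:2510.11368 (first posted in
2025).

\bibitem[Papadopoulos(2026d)]{papuncap}
Papadopoulos, K., 2026d.
An $O(n\log n)$ algorithm for uncapacitated single-item lot sizing with a
one-breakpoint all-units discount and arbitrary prices. arXiv:2611.23562.

\bibitem[Swoveland(1975)]{swoveland}
Swoveland, C., 1975.
A deterministic multi-period production planning model with piecewise concave
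production and holding-backorder costs. Management Science 21, 1007--1013.
\end{thebibliography}
\end{document}
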